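# Least dissipation of peristaltic pumps transporting tightly fitting rigid particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least power that a two-dimensional peristaltic pump with inextensible walls needs to carry rigid discs at the wave speed, as the fluid volume $V$ per wavelength tends to zero. All smooth wall shapes are allowed. The answer is governed by number partitioning. Divide the $n$ discs, of total perimeter $p$, into two groups so that the difference $d$ of their total perimeters is smallest. The least power is asymptotic to $d^2/V$ if $d>0$, and tends to $4\pi n(1+p/2)^2$ if $d=0$. Thus one disc requires unbounded power, whereas two equal discs do not. We also identify the limiting optimal shapes: each disc is wrapped by a single wall and spins with it. Symmetric boluses and walls that are graphs are strictly suboptimal, and a non-circular convex particle always requires at least a constant multiple of $1/V$.

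## 1. Introduction

Traveling contraction waves move both liquids and solids through ducts [7]. Solids that nearly fill the duct have been studied by lubrication theory, for axisymmetric elastic tubes with a given forcing [10, 11, 13]. The optimal choice of the wave was investigated numerically by Walker and Shelley [14], and by Bonnet, Liu and Veerapaneni [1], for channels containing only fluid.

Bonnet, Liu, Veerapaneni and Zhu [2] extended the optimization to pumps carrying rigid particles. They minimize dissipation for a given fluid volume and particle displacement. Their computations, at moderate volume, produce a bolus with the particle near the center line. Here we ask what the best pump is when the fluid is scarce. To our knowledge, neither the optimal value nor a global optimality statement was known for this problem in any nontrivial regime.

Our results rest on one mechanism. A disc enclosed in a loop of one wall can rotate with that wall without shearing the film between them. However, an inextensible wall slides along itself at a speed proportional to its length. The loop therefore makes one wall outrun the other, unless the other wall carries loops of the same total length. We show that this is the whole cost at leading order. The main work is the lower bound, which must cover walls with folds and wrinkles at every scale, where lubrication theory does not apply.

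Several ingredients come from earlier work. The equality of dissipation and enstrophy is a case of the Bobyleff–Forsythe formula [12]. Our test flows join a rotating disc to a sheared strip through the double hairpin of Hauswirth, Hélein and Pacard [6]. Dávila, del Pino, Musso and Wheeler [3] used the same three building blocks to construct overhanging water waves. Bounding an energy by the curl of nonlinear functions of the field, with the help of a null Lagrangian, follows the entropy method of Jin and Kohn [8]; see also [4].

Section 2 formulates the problem and states the results. Section 3 constructs the pumps, and Section 4 bounds the dissipation for arbitrary walls. The optimal values and shapes are deduced in Section 5, and Section 6 concludes. Two technical proofs are given in the appendix.

## 2. Problem formulation

### 2.1. Walls and particles

We use the model of [2] in the wave frame, with wavelength, wave speed and viscosity equal to $1$. The walls $\Gamma^+$ (upper) and $\Gamma^-$ (lower) are disjoint, smooth, simple closed curves that wind around the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$. They have lengths $\ell^\pm\ge1$ and enclose the channel $\mathcal C$. With $\tau$ the unit tangent, oriented so that each wall is traversed leftwards overall, the wall velocity is
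$$u=\ell^\pm\tau\quad\text{on }\Gamma^\pm. \tag{1}$$

The particles $\omega_1,\dots,\omega_n$ are compact convex bodies of fixed shape. Their contours $\gamma_i$ are smooth and positively curved, with counterclockwise tangent $\tau$ and outer normal $\nu$. Let $p_i$ and $b_i$ be their perimeters and diameters, and put $p=\sum p_i$, $b=\sum b_i$. We assume $b<1$, so that the particles fit in a row within one wavelength.

A *configuration* consists of two walls and a placement of the particles as disjoint subsets of $\mathcal C$. Its fluid region is $\Omega=\mathcal C\setminus\bigcup\omega_i$, of area $V$.

### 2.2. Forward problem

The flow obeys the Stokes equations with periodic pressure, and the particles are free of force and torque. Equivalently, $u$ is the unique minimizer in
$$P=\min\Big\{2\int_{\mathcal C}|D[v]|^2:\ v\in H^1(\mathcal C),\ \operatorname{div}v=0,\ v\text{ rigid on each }\omega_i,\ v\text{ satisfies (1)}\Big\}, \tag{2}$$
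where $D[v]$ is the strain rate and $P$ is the dissipated power. The field $u$ is smooth on $\overline\Omega$ and Lipschitz on $\overline{\mathcal C}$.

Let $\varrho_i$ be the angular velocity of $\omega_i$. Its *rim speed* is $w_i=\varrho_ib_i/2$ if $\omega_i$ is a disc. Otherwise we set $w_i=0$.

For a Lipschitz field $v$ on a piecewise smooth domain $E$, we have
$$(\operatorname{curl}v)^2+(\operatorname{div}v)^2=|\nabla v|^2+2\det\nabla v,\qquad 2\int_E\det\nabla v=\oint_{\partial E}v\times\partial_sv\,ds. \tag{3}$$

**Lemma 1.** *If $v$ is Lipschitz, divergence-free and satisfies (1), then*
$$2\int_{\mathcal C}|D[v]|^2=\int_{\mathcal C}|\nabla v|^2=\int_{\mathcal C}(\operatorname{curl}v)^2 .$$
*In particular,*
$$P\ge4\sum|\omega_i|\varrho_i^2\ge4\pi\sum w_i^2. \tag{4}$$

*Proof.* On each wall, $v\times\partial_sv$ is a constant multiple of the signed curvature, whose integral vanishes by the Gauss–Bonnet theorem. Hence $\int_{\mathcal C}\det\nabla v=0$. Now use (3) and $2|D[v]|^2=2|\nabla v|^2-(\operatorname{curl}v)^2$. Finally, $\operatorname{curl}u=2\varrho_i$ on $\omega_i$. ∎

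### 2.3. Optimization problem and main results

Fix a duration $T>0$, and define
$$P_*(V)=\inf\frac1T\int_0^TP(t)\,dt .$$
The infimum is over initial configurations of fluid area $V$ whose evolution exists on $[0,T]$ and gives every particle centroid zero net axial displacement in the wave frame. For one disc this is the problem of [2] with $D_0=0$, since the walls can be translated to match a prescribed initial position. For several particles, the initial placement is part of the design.

For a choice of signs $\sigma\in\{+,-\}^n$, let
$$\ell_\sigma^\pm=1+\sum_{i:\,\sigma_i=\pm}p_i,\qquad d_\sigma=\Big|\sum_i\sigma_ip_i\Big|,\qquad d=\min_\sigma d_\sigma .$$

**Theorem 2.** *Let all the particles be discs. For every $V>0$ and every $\sigma$,*
$$P_*(V)\le\frac{d_\sigma^2}{V}+4\pi\sum_i(\ell_\sigma^{\sigma_i})^2. \tag{5}$$
*Moreover,*
$$\lim_{V\to0}VP_*(V)=d^2\quad\text{if }d>0,\qquad\qquad \lim_{V\to0}P_*(V)=4\pi n\Big(1+\frac p2\Big)^2\quad\text{if }d=0 .$$

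**Theorem 3.** *Let all the particles be discs, and consider configurations with $V\to0$ and $P/P_*(V)\to1$. Along a subsequence there is a $\sigma$ with $d_\sigma=d$ such that*
$$\ell^\pm\to\ell_\sigma^\pm,\qquad w_i\to\sigma_i\ell_\sigma^{\sigma_i}.$$
*After vertical translations, each $\omega_i$ converges to a disc in $\{\sigma_ix_2\ge0\}$. The wall $\Gamma^\pm$ converges in Hausdorff distance to the union of the line $x_2=0$ and the limiting circles with $\sigma_i=\pm$.*

For a single disc, one wall thus becomes flat and the other wraps the entire disc.

**Theorem 4.** *Consider any configurations with $V\to0$.*

*(a) If $\omega_j$ is not a disc, then $\liminf VP\ge p_j^2$.*

*(b) If the walls are graphs over $x_1$, or if all $w_i$ vanish, then*
$$\liminf VP\ge p^2(1+p/2-b)^2 .$$

Since $p>2b$ and $p\ge d$, the bound in (b) is strictly larger than $d^2$. It applies to mirror-symmetric configurations with the particles on the axis, where uniqueness in (2) excludes rotation. It also applies to a single non-circular particle, however close to a disc. The leading coefficient of the cost therefore jumps down at the disc.

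**Corollary 5.** *$P_*(V)$ stays bounded as $V\to0$ if and only if all particles are discs and they can be divided into two groups of equal total radius.*

For rational radii, deciding this condition is the NP-complete problem PARTITION [9].

## 3. Pumps with rolling particles

This section proves (5). We build a test flow, and then locate positions at which the true flow keeps every disc center at rest.

### 3.1. The test flow

Let $B$ be the open disc of radius $a$ centered at $(0,-a)$. On $N_0=\{x_2>0\}\cup B$, define $\psi_0=x_2$ in the half-plane and $\psi_0=-x_2-|x|^2/(2a)$ in $B$. Put $Q_\rho=[-2\rho,2\rho]^2$.

**Lemma 6.** *For small $\rho$ there are a smooth domain $N_\rho$ and a function $\psi_\rho\in C^\infty(\overline{N_\rho})$, agreeing with $N_0$ and $\psi_0$ outside $Q_\rho$, such that:*

1. *$\partial N_\rho\cap Q_\rho$ consists of two arcs of length $O(\rho)$, joining the line to the circle on the left and on the right;*
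2. *$\psi_\rho=0$ and $|\nabla\psi_\rho|=1$ on $\partial N_\rho$;*
3. *$\int_{N_\rho\cap Q_\rho}|\Delta\psi_\rho|^2\to0$ as $\rho\to0$, locally uniformly in $a>0$.*

*Proof.* See Appendix A.1. ∎

Fix $V$ and $\sigma$. Let $R_i$ be the radii of the discs, let $\eta>0$ be small, and set $\rho=\eta/10$. Take discs $B_i$ of radius $R_i+\eta$, tangent to the strip $0<x_2<h$ from above if $\sigma_i=+$ and from below if $\sigma_i=-$. Since $b<1$, their horizontal projections can be kept a fixed distance apart.

Open each tangency by Lemma 6, reflected for the upper wall. The resulting walls have lengths $\ell^\pm=\ell_\sigma^\pm+O(\eta)$, independent of $h$. Choose $h=V+O(\eta)$ so that the fluid area is exactly $V$.

In the strip, away from the necks, use the Couette stream function
$$\psi_c=\ell^-x_2+kx_2^2,\qquad k=(\ell^+-\ell^-)/(2h).$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]^2$ and supported in $(-2,2)^2$. Near a lower tangency, taken as origin, and in the attached disc, put
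$$\psi=\ell^-\psi_\rho+\big(1-\chi(x/2\rho)\big)\,k\,(x_2)_+^2 .$$
Treat the upper tangencies in the same way, using $\psi_c=\psi_c(h)-\ell^+(h-x_2)+k(h-x_2)^2$.

The field $v=(-\partial_2\psi,\partial_1\psi)$ is divergence-free and satisfies (1). In $B_i$, outside the neck square, it is the rotation about the center of $B_i$ with angular velocity
$$k_i=\sigma_i\ell^{\sigma_i}/(R_i+\eta),\qquad |k_i|\ge1 .$$
The terms produced by the cutoff in $\Delta\psi$ are bounded and supported on an area $O(\rho^2)$. Therefore, as $\eta\to0$,
$$\int_{\mathcal C}(\operatorname{curl}v)^2\le\frac{d_\sigma^2}{V}+4\pi\sum_i(\ell_\sigma^{\sigma_i})^2+o(1). \tag{6}$$

### 3.2. Equilibrium of the particles

Displace the center of $\omega_i$ from that of $B_i$ by $\xi_i$, where $|\xi_i|\le\eta/2$. The particles then avoid the neck squares, so $v$ is admissible in (2). By Lemma 1, $P$ is bounded by the right side of (6), and $\|\nabla(u-v)\|_{L^2}\le C$ uniformly in $\xi$ and $\eta$.

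Let $W_i(\xi)$ be the velocity of the center of $\omega_i$. It depends smoothly on $\xi$. Indeed, area-preserving diffeomorphisms that translate the particles and are the identity near the walls reduce (2), locally in $\xi$, to a coercive quadratic problem on a fixed affine space with smoothly varying coefficients.

Set $W_i'=W_i-k_i\xi_i^\perp$, where $\perp$ denotes rotation by $\pi/2$. Let $\varphi$ be the stream function of $u-v$ in $B_i$ outside the neck square, normalized to vanish on the circular wall. Its gradient vanishes there too. Since $u-v$ is rigid on $\omega_i$,
$$\varphi=\text{const}-R_i\,W_i'\times\nu\quad\text{on }\gamma_i .$$

Consider the half circle of directions $\nu$ pointing away from the strip. The corresponding rays from the particle center cross the fluid along segments of length at most $2\eta$. On each of them Taylor's formula gives
$$\big|\varphi|_{\gamma_i}\big|^2\le C\eta^3\int|\nabla(u-v)|^2\,dr .$$
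Integrate over the half circle, on which $1,\nu_1,\nu_2$ are linearly independent. This yields $|W_i'|\le C\eta^{3/2}$.

For small $\eta$, the map $F$ defined by $k_iF_i(\xi)^\perp=-W_i'(\xi)$ therefore sends $\prod_i\{|\xi_i|\le\eta/2\}$ into itself. Brouwer's theorem gives a fixed point, at which every $W_i$ vanishes. That configuration is stationary, so it satisfies the displacement constraint for every $T$. Letting $\eta\to0$ proves (5).

## 4. Dissipation bounds for arbitrary walls

Throughout this section we consider one configuration with $VP\le M$, where $M$ is fixed and $V$ is small. Constants depend only on $M$ and the particle shapes. We write
$$\Lambda=\max(\ell^+,\ell^-),\qquad\varepsilon=V^{1/8}.$$
No bound on $\Lambda$ is assumed.

Disjoint convex bodies in the plane are separated by a line, and $\gamma_i$ has positive curvature. Hence, for $s\le1$,
$$\text{the part of $\gamma_i$ within distance $s$ of another particle has length at most }C\sqrt s. \tag{7}$$

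Almost every vertical line $x_1=s$ is transversal to $\partial\Omega$ and contains a segment $I_s$ that crosses $\mathcal C$ from $\Gamma^-$ to $\Gamma^+$. We take as its endpoints the lowest point of $\Gamma^+$ on the line and the highest point of $\Gamma^-$ below that.

**Lemma 7.** *We have $\Lambda+|\varrho_i|\le C\sqrt P$, and $|u-w_i\tau|\le CV\sqrt P$ on $\gamma_i$.*

*Proof.* See Appendix A.2. ∎

### 4.1. Decomposition of the fluid region

Let $G$ be a square grid on the cylinder, of mesh $\delta=1/\lceil V^{-1/4}\rceil$. Almost every translate of $G$ is transversal to $\partial\Omega$ and has no vertex on it. Averaging over translates, and using $\int_\Omega|\nabla u|\le\sqrt{VP}$, we choose one that also satisfies
$$|G\cap\Omega|\le\frac{CV}\delta,\qquad\int_{G\cap\Omega}|\nabla u|\,ds\le\frac C\delta,\qquad\#(G\cap\Gamma^\pm)\le\frac{C\Lambda}\delta. \tag{8}$$

The components of $\Omega\setminus G$ are finitely many curvilinear polygons, which we call *pieces*. A piece *touches* a curve if its boundary contains an arc of that curve. Let $\mathcal E_i^\pm$ be the family of pieces that touch $\gamma_i$ and $\Gamma^\pm$ and no other component of $\partial\Omega$. Let $\mathcal E_0$ contain all remaining pieces.

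Let $\alpha_i^\pm$ and $\lambda_i^\pm$ be the lengths of $\gamma_i$ and of $\Gamma^\pm$, respectively, that border pieces of $\mathcal E_i^\pm$. Let $\lambda_0^\pm$ be the length of $\Gamma^\pm$ that borders pieces of $\mathcal E_0$. Thus $\ell^\pm=\lambda_0^\pm+\sum_i\lambda_i^\pm$. Define
$$m=\min(\lambda_0^+,\lambda_0^-),\qquad\beta_i=\min(\alpha_i^+,\alpha_i^-),\qquad r^\pm=\Big(\ell^\pm-m-\sum_i\alpha_i^\pm\Big)_+ .$$
Informally, the walls face each other along a length $m$, and $r^\pm$ is the length stored in empty folds. Finally, put $t_i=b_i\sin(\beta_i/b_i)$ if $\omega_i$ is a disc, and $t_i=b_i$ otherwise.

**Lemma 8.** *These quantities satisfy*
$$p_i-C\varepsilon\le\alpha_i^++\alpha_i^-\le p_i, \tag{9}$$
$$\Big|\ell^\pm-m-r^\pm-\sum_i\alpha_i^\pm\Big|\le C\varepsilon, \tag{10}$$
$$m+\sum_it_i\ge1-C\varepsilon. \tag{11}$$
*If the walls are graphs, then also $t_i\ge b_i-C\varepsilon$ for every $i$.*

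*Proof.* Let a piece $E$ touch $\gamma_i$. The unit field $\nabla\operatorname{dist}(\cdot,\omega_i)$ has nonnegative divergence in $E$. The divergence theorem gives
$$|\partial E\cap\gamma_i|\le|\partial E\setminus\gamma_i|. \tag{12}$$
Summing over $\mathcal E_i^\pm$ yields $\alpha_i^\pm\le\lambda_i^\pm+2|G\cap\Omega|$, which implies (10).

For (9), we bound the length of $\gamma_i$ that borders $\mathcal E_0$. Three kinds of pieces contribute.

- Pieces that touch no other component of $\partial\Omega$ contribute at most $2|G\cap\Omega|$, by (12).
- Pieces that touch another particle contribute at most $C\sqrt\delta$, by (7).
- At most two pieces touch $\gamma_i$ and both walls. Three such pieces, together with $\omega_i$ and the two regions outside the channel, would give an embedding of the nonplanar graph $K_{3,3}$ in the cylinder. Each contributes at most $4\delta$, by convexity.

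The total is at most $C\varepsilon$, which proves (9).

For (11), discard the abscissae $s$ whose vertical line meets $G\cap\overline\Omega$, or meets a particle arc bordering $\mathcal E_0$. They have measure at most $C\varepsilon$. For almost every remaining $s$, each fluid subsegment of $I_s$ lies in a single piece. No such subsegment joins two particles, since its piece would belong to $\mathcal E_0$. Hence $I_s$ meets at most one particle.

If $I_s$ meets no particle, its piece touches both walls and belongs to $\mathcal E_0$. Projecting the endpoints of $I_s$ shows that these abscissae have measure at most $m$.

If $I_s$ meets $\omega_i$, it enters through an arc bordering $\mathcal E_i^-$ and leaves through an arc bordering $\mathcal E_i^+$. Let $\mu_i\le b_i$ be the measure of these abscissae. On a semicircle of diameter $b_i$, a set whose projection onto the diameter has measure $\mu_i$ has length at least $b_i\arcsin(\mu_i/b_i)$. For a disc this length is at most $\beta_i\le\pi b_i/2$. Thus $\mu_i\le t_i$ in all cases, and (11) follows.

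If the walls are graphs, $I_s$ is the whole vertical section of the channel. For a disc we then have $\mu_i\ge b_i-C\varepsilon$. ∎

### 4.2. Circulation estimate

For real $y$, let $\bar y$ be its truncation to $[-2\Lambda,2\Lambda]$. Define
$$S=m|\ell^+-\ell^-|+\ell^+r^++\ell^-r^-+\sum_i\Big(\alpha_i^+|\ell^+-\bar w_i|+\alpha_i^-|\ell^-+\bar w_i|\Big). \tag{13}$$
This measures the total slip between facing surfaces.

**Proposition 9.** $S\le\sqrt{VP}+C\Lambda\varepsilon$.

The circulation of $u$ alone does not give this estimate, because wrinkles in the slower wall can cancel the circulation due to the speed difference. We use nonlinear functions of $u$ instead.

*Proof.* Let $g:\mathbb R\to[-2\Lambda,2\Lambda]$ be odd and $1$-Lipschitz. The map $\Phi_g(\xi)=g(|\xi|)\xi/|\xi|$ has singular values $|g'(|\xi|)|$ and $|g(|\xi|)|/|\xi|$, so it is $1$-Lipschitz. Choose one such $g$ for each of the $2n+1$ families, and put $v=\Phi_g(u)$ on the pieces of that family. Then $|\nabla v|\le|\nabla u|$, and (3) gives, for each piece,
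$$\int_E(\operatorname{curl}v)^2\le\int_E|\nabla u|^2+\oint_{\partial E}v\times\partial_sv\,ds .$$

We sum the boundary terms over all pieces. Grid segments contribute at most $C\Lambda/\delta$, by (8). Particle arcs contribute at most $C\Lambda\sqrt P$, since $|\partial_su|=|\varrho_i|$ on $\gamma_i$.

On a wall arc, the integral is $g(\ell^\pm)^2$ times the total signed curvature of the arc. The arc is a simple crosscut of a square. Closing it along the boundary of the square and applying the theorem of turning tangents bounds this curvature by $6\pi$ in absolute value. By (8), wall arcs contribute at most $C\Lambda^3/\delta$.

Lemma 7 gives $\Lambda\le C\sqrt P\le CV^{-1/2}$. The three contributions, multiplied by $V$, are therefore at most $C\Lambda^2V^{1/4}$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\sum_E\Big|\int_E\operatorname{curl}v\Big|\le\sqrt{VP}+C\Lambda\varepsilon. \tag{14}$$

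Next we apply Stokes' theorem. By (8), (9) and Lemma 7, the integral of $\operatorname{curl}v$ over a family equals, up to an error $C\Lambda\varepsilon$,
$$\pm\big[g(\ell^\pm)\lambda_i^\pm-g(\pm w_i)\alpha_i^\pm\big]\ \text{ for }\mathcal E_i^\pm,\qquad g(\ell^+)\lambda_0^+-g(\ell^-)\lambda_0^-\ \text{ for }\mathcal E_0 .$$

Given $a\in(0,\Lambda]$ and $c\in\mathbb R$, there is an admissible $g$ with
$$g(a)=a,\qquad g(c)=a-|a-\bar c| .$$
If $c\le a$, take $g(y)=\bar y$. If $c>a$, take the odd extension of $g(y)=a-|a-\bar y|$, $y\ge0$. In both cases,
$$g(a)X-g(c)Y=a(X-Y)+|a-\bar c|\,Y .$$

For $\mathcal E_i^\pm$, choose $(a,c)=(\ell^\pm,\pm w_i)$. For $\mathcal E_0$, choose $(a,c)=(\ell^+,\ell^-)$ if $\lambda_0^+\ge\lambda_0^-$, and $(\ell^-,\ell^+)$ otherwise. The left side of (14) is then at least
$$m|\ell^+-\ell^-|+\sum_\pm\ell^\pm\Big(\ell^\pm-m-\sum_i\alpha_i^\pm\Big)+\sum_{i,\pm}\alpha_i^\pm|\ell^\pm\mp\bar w_i|-C\Lambda\varepsilon .$$
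By (10), this is at least $S-C\Lambda\varepsilon$. ∎

**Lemma 10.** *If $S\ge cm$ for a fixed $c>0$, then $\Lambda$ remains bounded as $V\to0$.*

*Proof.* We have $S\ge r^++r^-$, because $\ell^\pm\ge1$. By (10) and Proposition 9,
$$\Lambda\le m+r^++r^-+p+C\varepsilon\le C(1+S)\le C(1+\Lambda\varepsilon).$$
The last term can be absorbed for small $V$. ∎

## 5. Optimal values and shapes

Write $\beta=\sum\beta_i$. The triangle inequality in (13) gives
$$S\ge m|\ell^+-\ell^-|+\ell^+r^++\ell^-r^-+(\ell^++\ell^-)\beta. \tag{15}$$

Whenever $\Lambda$ is bounded along a sequence with $V\to0$, we pass to a subsequence on which $VP$ and all quantities in (13) converge, and keep the same symbols for the limits. These satisfy (9)–(11) with $\varepsilon=0$, and $S\le\lim\sqrt{VP}$.

### 5.1. Proof of Theorems 2 and 3

Consider configurations of discs with $V\to0$ such that
$$\limsup VP\le d^2\ \text{ if }d>0,\qquad\limsup P\le4\pi n(1+p/2)^2\ \text{ if }d=0. \tag{16}$$
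We show that, along a subsequence, equality holds in the limit and the conclusions of Theorem 3 are valid. Every evolution contains a configuration whose power is at most the time average. Together with (5), this will prove both theorems.

**Bound on the wall lengths.** Choose $\sigma_i$ with $\alpha_i^{\sigma_i}\ge\alpha_i^{-\sigma_i}$. We may assume that $\sigma$ is constant along the sequence. By (9), $\alpha_i^+-\alpha_i^-=\sigma_i(p_i-2\beta_i)+O(\varepsilon)$. Subtracting the two relations (10) gives
$$d_\sigma\le|\ell^+-\ell^-|+r^++r^-+2\beta+C\varepsilon. \tag{17}$$
Since $\ell^\pm\ge m$, (15) and (17) imply $S\ge m(d-C\varepsilon)$. If $d>0$, Lemma 10 bounds $\Lambda$. If $d=0$, then $P$ is bounded and Lemma 7 does so. We now pass to the limit.

**Optimal value.** Relations (9) and (10) give $\ell^\pm\ge m+r^\pm$ and $\ell^++\ell^-\ge2m+p$. Inserting these in (15) and using (17), we obtain
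$$d\ \ge\ S\ \ge\ m\,d_\sigma+p\beta+(r^+)^2+(r^-)^2. \tag{18}$$
On the other hand, $d_\sigma\ge d$ and $p\ge d$. Moreover, (11) gives $m+\beta\ge1$, strictly if $\beta>0$, because $\sin x<x$ for $x>0$.

Whether or not $d$ vanishes, (18) therefore forces
$$r^\pm=0,\qquad\beta=0,\qquad m\ge1,\qquad d_\sigma=d,\qquad S=md=d .$$
In particular $\alpha_i^{\sigma_i}=p_i$, $\ \ell^\pm=m+\sum_{\sigma_i=\pm}p_i$, and $|\ell^+-\ell^-|=d$.

The first term of (13) now exhausts $S$, so $\bar w_i=\sigma_i\ell^{\sigma_i}$. This value is interior to the truncation interval. Hence $w_i$ has the same limit.

If $d>0$, we conclude that $m=1$ and $VP\to d^2$. If $d=0$, then $\ell^\pm=m+p/2$, and (4) gives
$$\liminf P\ge4\pi n(m+p/2)^2 .$$
By (16), we again have $m=1$ and equality.

**Limiting shape.** The wall lengths and the channel area are bounded. After vertical translations, the channels thus lie in a fixed band. Along a subsequence the discs converge, and the walls, parametrized at constant speed, converge uniformly. Their limiting images $K^\pm$ are connected and have length at most $\ell_\sigma^\pm$.

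Let $U^\pm$ be the region outside the channel bounded by $\Gamma^\pm$. Form $F^\pm$ by adding to $U^\pm$ the disc $\omega_i$ and the pieces of $\mathcal E_i^\pm$, for every $i$ with $\sigma_i=\pm$. The perimeter of $F^\pm$ is at most
$$\ell^\pm-\sum_{\sigma_i=\pm}\lambda_i^\pm+\sum_{\sigma_i=\pm}(p_i-\alpha_i^\pm)+|G\cap\Omega|\le1+o(1),$$
where we used $\lambda_i^\pm\ge\alpha_i^\pm-o(1)$.

By compactness and lower semicontinuity in $BV$ [5, Chap. 5], a subsequence converges in measure to a set of perimeter at most $1$. The vertical variation of its indicator is already at least $1$. Its horizontal variation must vanish, so the set is a half cylinder.

The sets $F^+$ and $F^-$ are disjoint and cover all but an area at most $V$. After one more translation, their limits are therefore $\{\pm x_2>0\}$. This locates the limiting discs, and shows that $U^\pm$ converges to $\{\pm x_2>0\}$ with the discs of sign $\pm$ removed.

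A point outside $K^\pm$ has a neighborhood that eventually lies in $U^\pm$ or misses it. Hence $K^\pm$ contains the line $x_2=0$ and the circles of sign $\pm$. This closed set already has length $\ell_\sigma^\pm$. Any further point of the connected set $K^\pm$ would add positive length, so there is none. ∎

### 5.2. Proof of Theorem 4

We may assume that $VP$ converges to a finite limit.

(a) Since $w_j=0$, we have
$$S\ge\alpha_j^+\ell^++\alpha_j^-\ell^-\ge\max(1,m)(p_j-C\varepsilon).$$
Lemma 10 bounds $\Lambda$, and Proposition 9 gives the claim.

(b) If some $w_j$ vanishes, $\Lambda$ is bounded as in (a). Otherwise all particles are discs and the walls are graphs. Then $\beta\ge b-C\varepsilon$ by Lemma 8, and $S\ge2m\beta$ by (15). Lemma 10 applies again.

Pass to the limit. For each $i$, either $w_i=0$, or $\omega_i$ is a disc with $t_i=b_i$, which means $\alpha_i^+=\alpha_i^-=p_i/2$. In both cases the $i$th summand of (13) is at least $\alpha_i^+\ell^++\alpha_i^-\ell^-$.

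Put $a^\pm=\ell^\pm-m$, so that $a^++a^-\ge p$. By (10),
$$S\ge\sum_\pm(m+a^\pm)a^\pm\ge mp+p^2/2 .$$
Finally, (11) gives $m\ge1-b$. ∎

## 6. Conclusions

When fluid is scarce, the optimal pump for discs works like a set of roller bearings, and its cost depends on how evenly the discs can be shared between the two walls. The lower bounds hold at each instant and do not use the displacement constraint.

The results are asymptotic, so they do not conflict with the boluses computed in [2] at moderate volume. We have not located the volume at which the bolus ceases to be optimal, and the sharp cost for non-circular particles remains open. The optimal walls also have sharp folds, which the model permits because it assigns no cost to bending.

## Appendix A. Proofs

### A.1. Proof of Lemma 6

Divide lengths and stream functions by $\rho$. This preserves $|\nabla\psi|$ and $\int|\Delta\psi|^2$. In the new variable $z=x+iy$, the two branches of $\psi_0$ are $y$ and $-y-\rho|z|^2/(2a)$.

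We use the double hairpin of [6], in the form given in [3, §1.3 and §3]. The map $z=\rho(\zeta+\sin\zeta)$ sends the strip $|\operatorname{Re}\zeta|<\pi/2$ conformally onto
$$H=\{|x|<\rho(\pi/2+\cosh(y/\rho))\}.$$
The function $\Psi=\rho\operatorname{Re}\cos\zeta$ is positive and harmonic in $H$, and even in $y$. On $\partial H$ it satisfies $\Psi=0$ and $|\nabla\Psi|=|\tan(\zeta/2)|=1$.

On the upper half of $H$, set $Z=\frac{i\rho}2e^{-i\zeta}$. Then
$$z=Z+\frac{\rho^2}{4Z}+i\rho\log\frac{2Z}{i\rho},\qquad\Psi=\Big(1+\frac{\rho^2}{4|Z|^2}\Big)\operatorname{Im}Z .$$
As $\rho\to0$, the map $Z\mapsto z$ tends to the identity locally uniformly off the closed negative imaginary axis. Inverting it extends this branch of $\Psi$ to
$$A=\{1/2\le\max(|x|,|y|)\le3,\ y\ge-1/4\},$$
and the extension tends to $y$ in $C^\infty(A)$.

With the cutoff of Section 3.1 and the upper branch of $\psi_0$, put $\phi=\chi\Psi+(1-\chi)\psi_0$ on $A$. Then $\phi\to y$ in $C^\infty(A)$. Its zero set is a graph $y=f(x)$ over $1/2\le|x|\le3$, lying between the zero sets of $\Psi$ and $\psi_0$. We take this graph as the wall.

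The function $q(x)=|\nabla\phi(x,f(x))|$ tends smoothly to $1$, and equals $1$ unless $1<|x|<2$. Extend it by $1$, and define above the wall
$$\psi=\frac{\phi}{1+\chi(0,y)(q(x)-1)} .$$
On the wall, $\psi=0$ and $|\nabla\psi|=1$. This function agrees with $\Psi$ in $[-1,1]^2$ and with $\psi_0$ outside $[-2,2]^2$. In between, $\Delta\psi\to0$ uniformly.

Treat the lower half in the same way after reflection, and keep $(H,\Psi)$ in $[-1,1]^2$. The upper graphs lie in $y\ge0$ and the lower graphs in $y<0$, so the wall is embedded. Its length in $[-2,2]^2$ is bounded. Undoing the scaling proves the lemma. ∎

### A.2. Proof of Lemma 7

The bound on $\varrho_i$ follows from (4), which also gives $|w_i|\le\sqrt P$.

A bounded subset of the cylinder of area $a\le4$ has perimeter at least $\min(2,2\sqrt{\pi a})\ge\sqrt a$. By the coarea formula and the Cauchy–Schwarz inequality, every compactly supported Lipschitz $f\ge0$ with $|\{f>0\}|\le4$ satisfies
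$$\int f\le|\{f>0\}|\;\|\nabla f\|_{L^2}. \tag{19}$$
Note that $|\mathcal C|\le2$ for $V\le1$.

Let $z_i$ be the rigid velocity of $\omega_i$, with the rotation about the center subtracted if $\omega_i$ is a disc. Put $Z_i=\max_{\omega_i}|z_i|$ and $Z=\max_iZ_i$. Then $|u|\le Z+\sqrt P$ on the particles.

Apply (19) to $(\min(\ell^+,\ell^-)-|u|)_+$, which vanishes on the walls, and retain only the integral over $\omega_1$. This gives $\min(\ell^+,\ell^-)\le Z+C\sqrt P$. Integration along the segments $I_s$ gives $|\ell^+-\ell^-|\le\int_{\mathcal C}|\nabla u|\le C\sqrt P$. Hence
$$\Lambda\le Z+C\sqrt P. \tag{20}$$
Next apply (19) to $(|u|-\Lambda-Z-\sqrt P)_+$, which vanishes on the walls and on the particles. We obtain
$$\int_\Omega|u|\le CV(Z+\sqrt P). \tag{21}$$

A nonzero rigid field tangent to $\gamma_i$ must be a rotation of a disc about its center. Equivalence of norms in finite dimensions therefore gives
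$$\int_{\gamma_i}(z_i\cdot\nu)^2\,ds\ge cZ_i^2 .$$
Let $\pi_i$ be the nearest-point projection onto $\omega_i$, and define on $\Omega$
$$\theta=\min\Big\{\Big(\frac{1-b}4-\operatorname{dist}(\cdot,\omega_i)\Big)_+,\ \operatorname{dist}\Big(\cdot,\bigcup_{j\ne i}\omega_j\Big)\Big\},\qquad\varphi=\theta\,\big((z_i\cdot\nu)\circ\pi_i\big).$$
The second entry is omitted if $n=1$. The function $\varphi$ vanishes on the other particles, and $|\nabla\varphi|\le CZ_i$.

By (7), for small $s$ we have $\theta\ge s$ on $\gamma_i$ outside a set of length $C\sqrt s$. Fix $s$ small enough. Since $u$ is divergence-free and tangent to the walls,
$$c'Z_i^2\le\int_{\gamma_i}\theta\,(z_i\cdot\nu)^2\,ds=-\int_\Omega u\cdot\nabla\varphi\le CZ_i\int_\Omega|u| .$$
With (21), this gives $Z\le CV(Z+\sqrt P)$, and so $Z\le CV\sqrt P$ for small $V$. The lemma follows from (20) and the identity $u-w_i\tau=z_i$ on $\gamma_i$. ∎
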